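\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\dep}{\not\!\perp\!\!\!\perp}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof that Intersecting Markov Blankets\\ Recovers the Causal Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Dong and Gao: their algorithms EEMBI and EEMBI-PC return the equivalence class of the causal graph. The proof rests on one observation. An exogenous variable reaches the observed variables only through its own endogenous variable. Their matching theorem, their description of exogenous Markov blankets and the correctness of their search each follow in a few lines. We need no case analysis of trails, no information inequality and no global Markov property, and we do not need the endogenous Markov blankets to be exact. The proof covers nonlinear models with discrete, continuous or mixed variables. We state the assumptions on which the original argument relies, and show by examples that the two concerning exogenous variables cannot be dropped in general. For linear non-Gaussian models we remove both.
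\end{abstract}

\section{Introduction}

Causal structure learning asks which variables of a dataset are direct causes of which others, and records the answer in a Directed Acyclic Graph (DAG). Constraint-based methods such as the PC algorithm \citep{sgs} test conditional independencies. Score-based methods such as greedy equivalence search \citep{chickering} optimize a measure of fit. Both usually determine only an equivalence class of DAGs, which is represented by a Completed Partially Directed Acyclic Graph (CPDAG).

A third family of methods works with the noise terms, or exogenous variables, of a Structural Causal Model (SCM). LiNGAM \citep{shimizu} recovers them by Independent Component Analysis (ICA) and reads the graph from the unmixing matrix. For nonlinear models, \citet{monti} orient a pair of variables by testing them against the recovered noises, and \citet{reizinger} use the Jacobian of the unmixing map.

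The Endogenous and Exogenous Markov Blankets Intersection (EEMBI) algorithm of \citet{dg} belongs to this family. Their main result is that EEMBI and its variant EEMBI-PC return the true CPDAG (their Corollary 21). Its two central ingredients are a matching theorem (their Theorem 15) and a theorem on exogenous Markov blankets (their Theorem 20). The original argument proves that the endogenous blankets are found exactly, compares mutual informations along trails, transfers these comparisons to the generated variables, and classifies the trails leaving an exogenous variable. We prove all three results by a shorter route:
\begin{itemize}
\item[(1)] The first phase never loses a neighbour of a node. Nothing more is needed from it.
\item[(2)] A noise is independent of all earlier variables, so only one matching is feasible.
\item[(3)] Given its own variable and that variable's parents, a noise is independent of everything observed, so the search deletes every other node.
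\end{itemize}
Steps (2) and (3) both come from Theorem \ref{core}, whose proof is one chain of implications.

We know of no other published proof of the result, but several ideas used here are old. The counting in step (2) is the triangularity argument of \citet[Appendix A]{shimizu}; see also \citet[Section 7.6]{forre}. We apply it to mutual informations instead of unmixing coefficients. The two-variable independence pattern is Property 1 of \citet{monti}. Step (3) adapts the usual substitution proof that an SCM is Markov \citep[Section 1.4]{pearl09}. One could instead obtain step (3) from the d-separation theorem \citep{pearl88}, and then appeal to the correctness of forward--backward search under faithfulness \citep{iamb} or composition \citep{pena}. Our analysis of the search follows the familiar pattern of those papers, but none of these theorems is used. The main proof quotes only two elementary rules of conditional independence, and Meek's rules for the final conversion to a CPDAG.

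The original corollary lists no hypotheses. Its proof uses exact information values, faithfulness, and the claim that ICA produces exogenous variables. We assume no more than this. The last claim has to be a hypothesis: without it the corollary is false, even when ICA is solved exactly (Example \ref{ex:ica}).

Section 2 fixes the setting. Section 3 treats the first phase of the algorithms, and Section 4 treats the others and reaches the main result. Section 5 examines the assumptions and is not needed for that result. Section 6 concludes, and Appendix A contains the proofs.

\textbf{Notation:} Bold lowercase letters are vectors. A set of variables is identified with the vector of its members. We write $u\ind v\mid Z$ for conditional independence and $I(u;v\mid Z)\in[0,\infty]$ for conditional mutual information, which is zero exactly when $u\ind v\mid Z$. Functions are measurable, and equations between random variables hold almost surely.

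\section{Preliminaries}

This section introduces graphs, structural models and ICA. Each comes with one assumption.

\subsection{Bayesian Networks}

Let $\G$ be a DAG on real random variables $\X=\{x_1,\dots,x_n\}$. We number the variables so that parents precede children; the algorithms do not know this numbering. Let $Pa_i$ be the set of parents of $x_i$, and call $Fa_i=Pa_i\cup\{x_i\}$ its \emph{family}.

We use the symmetry of conditional independence and two standard rules \citep{dawid}. If $u\ind v\mid z$, then
\begin{itemize}
\item[(R1)] $u\ind v\mid(z,w)$ whenever $w$ is a function of $(u,z)$ or a function of $(v,z)$;
\item[(R2)] $u\ind w\mid z$ whenever $w$ is a function of $(v,z)$.
\end{itemize}

\begin{definition}
Let $Z$ be a set of nodes containing neither $u$ nor $v$. An edge between $u$ and $v$ is always \emph{active} given $Z$. A two-edge trail $u-w-v$ is \emph{active} given $Z$ if $w$ is a collider ($u\to w\gets v$) and lies in $Z$, or is not a collider and lies outside $Z$. A \emph{V-structure} is a trail $u\to w\gets v$ with $u,v$ nonadjacent.
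\end{definition}

Dong and Gao take d-separation to be equivalent to conditional independence (their Theorem 4). We need one direction, for the shortest trails only. Conditions of this kind were isolated by \citet{ramsey}.
\begin{itemize}
\item[\textbf{(A1)}] If a trail of $\G$ with one or two edges is active given $Z\subseteq\X$, then its endpoints are dependent given $Z$.
\end{itemize}

The CPDAG of $\G$ has the same skeleton as $\G$. It directs an edge when all DAGs with the skeleton and V-structures of $\G$ agree on its direction.

\begin{theorem}[\citealp{meek}]\label{meek}
Start from the skeleton of $\G$ with the V-structures of $\G$ directed. As long as possible, replace an undirected edge $a-b$ by $a\to b$ when
(i) $c\to a$ for some $c$ not adjacent to $b$, or
(ii) $a\to c\to b$ for some $c$, or
(iii) $a-c\to b$ and $a-d\to b$ for distinct nonadjacent $c,d$.
The result is the CPDAG of $\G$.
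\end{theorem}

In \citet{dg} the conclusion of rule (ii) is misprinted with the arrow reversed. We use Meek's version.

\subsection{Structural Causal Model}

\begin{definition}
An \emph{exogenous vector} for $\G$ is a vector $\mathbf e=(e_1,\dots,e_n)$ of mutually independent real random variables such that, for some functions $f_i$,
\begin{equation}\label{scm}
x_i=f_i(Pa_i,e_i),\qquad i=1,\dots,n.
\end{equation}
The \emph{augmented graph} is $\G$ together with the nodes $e_i$ and the edges $e_i\to x_i$.
\end{definition}

The case of interest is an acyclic, causally sufficient SCM with graph $\G$. There $Pa_i$ consists of the observed arguments that cannot be dropped from $f_i$.

Dong and Gao apply their Theorem 4 to the augmented graph as well. This cannot be valid for every conditioning set, since a root $x_i$ is a function of $e_i$ and is therefore independent of its children given $e_i$. We keep only the instances that concern the trails $e_i\to x_i$ and $e_i\to x_i\gets x_j$ and condition on observed variables.
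\begin{itemize}
\item[\textbf{(A2)}] Let $Z\subseteq\X$. If $x_i\notin Z$, then $e_i\dep x_i\mid Z$. If $x_i\in Z$ and $x_j\in Pa_i\setminus Z$, then $e_i\dep x_j\mid Z$.
\end{itemize}

\subsection{Independent Component Analysis}

ICA looks for an invertible transformation of $\mathbf x=(x_1,\dots,x_n)$ with independent components. EEMBI generates its candidate noises with the linear method FastICA \citep{fastica}, followed by a rounding step for discrete data. Only the outcome of this generating step matters here.
\begin{itemize}
\item[\textbf{(A3)}] The generating step returns $e_1,\dots,e_n$ in an unknown order, each possibly transformed by an injective function.
\end{itemize}
An injective Borel function does not change the $\sigma$-field of a variable, and hence changes no information value. We therefore omit these functions.

In (A2) and (A3), $\mathbf e$ may be any exogenous vector for $\G$, provided it is the same in both. It need not be the noise that produced the data. Dong and Gao assume in their Theorem 16 that the generated vector is exogenous, and then relate it to the true one. We can simply take the generated vector as $\mathbf e$.

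\section{Improved Incremental Association Markov Blanket}

Both blanket searches in EEMBI use the following procedure, which comes from the IAMB algorithm of \citet{iamb}.

\begin{quote}
\textbf{Search}$(t,S,\gamma)$, with target $t$, candidates $S\subseteq\X$ and threshold $\gamma$.

\emph{Forward phase.} Start with $B=\emptyset$. While some $v\in S\setminus B$ has $I(t;v\mid B)>\gamma$, add to $B$ a candidate with the largest value.

\emph{Backward phase.} Visit each $v\in B$ once, and delete it from the current $B$ if $I(t;v\mid B\setminus\{v\})<\gamma$. Return $B$.
\end{quote}

As in Corollary 13 of \citet{dg}, we work with exact information values and small thresholds. Let $\delta\in(0,\infty]$ be the least positive value among the finitely many numbers $I(t;v\mid Z)$, where $t$ is an observed or generated variable, $v\in\X$ and $Z\subseteq\X$. Put $\delta=\infty$ if none is positive. Throughout, $0<\alpha,\beta<\delta$. With either threshold, ``above'' means dependent and ``below'' means independent.

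The first phase, improved IAMB, computes $C_i=\mathbf{Search}(x_i,\X\setminus\{x_i\},\alpha)$ for each $i$. It then deletes $x_j$ from $C_i$ whenever $x_i\notin C_j$. The sets $C_i$ serve only as candidate lists, so an inclusion is enough.

\begin{theorem}\label{neighbours}
Under (A1), $C_i$ contains every neighbour of $x_i$ in $\G$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\section{Intersection of Endogenous and Exogenous Markov Blankets}

We now follow the remaining phases. Everything we use about exogenous variables is contained in the next theorem.

\begin{theorem}\label{core}
Let $\mathbf e$ be an exogenous vector for $\G$. For every $i$ and every $Z\subseteq\X$:
\begin{itemize}
\item[(a)] $e_i\ind(x_1,\dots,x_{i-1})$.
\item[(b)] If $Fa_i\subseteq Z$, then $e_i\ind\X\mid Z$.
\item[(c)] If $Fa_i\not\subseteq Z$ and (A2) holds, then $e_i\dep x_j\mid Z$ for some $x_j\in Fa_i\setminus Z$.
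\end{itemize}
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Matching of Exogenous Variables}

The generated variables carry no labels. EEMBI assigns $e_{\pi(m)}$ to $x_m$, where the permutation $\pi$ solves
\begin{equation}\label{assign}
\max_{\pi}\ \sum_{m=1}^n I(x_m;e_{\pi(m)})
\quad\text{subject to}\quad I(x_m;e_{\pi(m)})\neq0\ \text{ for all } m.
\end{equation}
The matching theorem of Dong and Gao says that $\pi$ solves \eqref{assign} if and only if it is the identity. The constraints alone force this, so no two information values have to be compared.

\begin{theorem}\label{matching}
Under (A2), the identity is the one and only permutation that satisfies the constraints in \eqref{assign}. In particular, it is the unique solution of \eqref{assign}.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Markov Blankets Intersection}

In the augmented graph, the child and the spouses of $e_i$ visibly form $Fa_i$. What needs proof is that conditional independence singles out the same set.

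\begin{definition}
The \emph{exogenous Markov blanket} $MB_i^e$ is the least set $Z\subseteq\X$, under inclusion, such that $e_i\ind\X\mid Z$, if a least one exists.
\end{definition}

\begin{theorem}\label{blanket}
Under (A2), $MB_i^e$ exists and equals $Fa_i$. For $j\ne i$,
\[
x_j\in MB_i^e\iff x_j\in Pa_i\iff e_i\dep x_j\mid\X\setminus\{x_j\}.
\]
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The intersection phase computes $B_i=\mathbf{Search}(e_i,C_i\cup\{x_i\},\beta)$, with $x_i$ exempt from deletion. It draws $x_j\to x_i$ for every $x_j\in B_i\setminus\{x_i\}$.\footnote{Line 3 of Algorithm 4 in \citet{dg} omits $x_i$ from the candidates, while lines 12 and 16 treat it as a possible member of the result. It has to be included. Otherwise, already for $x_1\to x_2$, nothing could be selected for $e_2$.}

\begin{theorem}\label{intersection}
Under (A2), if $Pa_i\subseteq C_i$, then $B_i=Fa_i$.
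\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

EEMBI keeps the skeleton and V-structures of the graph just drawn and applies Meek's rules. EEMBI-PC keeps only the skeleton. For each trail $x_i-x_j-x_k$ with nonadjacent ends, it looks for a set $Z$ of neighbours of $x_i$ or $x_k$ such that $x_i\ind x_k\mid Z$. It declares a V-structure if $x_j\notin Z$, and finally applies Meek's rules. We have reached the main result.

\begin{corollary}\label{main}
Under (A1)--(A3), the intersection phase returns $\G$ itself, and both EEMBI and EEMBI-PC return the CPDAG of $\G$.
\end{corollary}
\begin{proof}
See Appendix A.
\end{proof}

\section{Ablation Study of the Assumptions}

We first give two settings in which assumptions on the exogenous variables can be removed. We then show that this is impossible in general.

\subsection{Positive Densities and Linear Models}

For positive densities, the blanket theorem needs no faithfulness of any kind. It is enough that the parents are parents in the structural sense. \citet{sadeghi} use hypotheses of a similar kind to obtain dependencies between observed variables.

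\begin{proposition}\label{positive}
Suppose that $\mathbf x$ has a strictly positive density with respect to a product $\mu_1\otimes\dots\otimes\mu_n$ of $\sigma$-finite measures. Suppose that $x_i$ is not constant, and is not a function of $e_i$ and a proper subset of $Pa_i$. Then the conclusions of Theorem \ref{blanket} hold for this $i$ without (A2).
\end{proposition}

For linear models, part (c) of Theorem \ref{core} can be proved outright, by the covariance argument familiar from forward regression.

\begin{proposition}\label{linear}
Suppose that $\mathbf x$ has a Lebesgue density and finite second moments. Let $F\subseteq\X$ and $t=\sum_{x_j\in F}w_jx_j$ with all $w_j\neq0$. If $Z\subseteq\X$ and $F\not\subseteq Z$, then $t\dep x_j\mid Z$ for some $x_j\in F\setminus Z$.
\end{proposition}

Both propositions are proved in Appendix A. Now let $x_i=\sum_{x_j\in Pa_i}b_{ij}x_j+e_i$ with all $b_{ij}\ne0$. Suppose that the noises have Lebesgue densities and finite variances, and that at most one is Gaussian. Proposition \ref{linear} with $t=e_i$ and $F=Fa_i$ gives Theorem \ref{core}(c), which is our only use of (A2). For such noises, an invertible linear image of $\mathbf e$ has independent components only if it is a rescaled permutation of $\mathbf e$ \citep[Theorem 11]{comon}. Exact linear ICA therefore satisfies (A3). For these models, Corollary \ref{main} holds with exact ICA under (A1) alone.

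\subsection{Two Counterexamples}

\begin{example}[(A3) cannot be dropped]\label{ex:ica}
Let $s_1,s_2,s_3$ be independent standard exponential variables, and put
\[
x_1=s_1+s_3,\qquad x_2=s_2,\qquad x_3=s_2+s_3.
\]
The variables $e_1=x_1$, $e_2=x_2$ and $e_3=s_3/(s_1+s_3)$ are independent, and $e_3$ is uniform on $(0,1)$. Since $x_3=x_2+x_1e_3$, this is an SCM with graph $x_1\to x_3\gets x_2$. Given $x_3$, the variable $s_3$ is uniform on $(0,x_3)$ and $s_1$ is an independent standard exponential.

Assumption (A1) holds, because
\begin{gather*}
\Cov(x_1,x_3)=\Cov(x_1,x_3\mid x_2)=\Cov(x_2,x_3)=\Cov(x_2,x_3\mid x_1)=1,\\
\Cov(x_1,x_2\mid x_3)=-x_3^2/12.
\end{gather*}
Since $\mathbf x$ has a density, no coordinate is a function of the others. This gives (A2) for $i=1,2$. For $i=3$ there are three cases.
\begin{itemize}
\item If $x_3\notin Z$, then $\Cov(e_3,x_3\mid Z)=E(x_1\mid Z)/12>0$.
\item If $Z=\{x_3\}$, then $E(e_3\mid x_2,x_3)$ is strictly decreasing in $x_2$. Also, the conditional density of $(x_1,e_3)$ is positive exactly on $\{0<e_3<1,\ 0<x_1e_3<x_3\}$, which is not a product set, even up to a null set.
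\item If $Z$ consists of $x_3$ and one parent, then given $Z$ the other parent is nonconstant and is a function of $e_3$.
\end{itemize}

By Comon's theorem, exact linear ICA returns $s_1,s_2,s_3$ up to order, scale and shift. The only feasible matching pairs $s_i$ with $x_i$. The covariances above give $C_i=\X\setminus\{x_i\}$ for every $i$. Now $s_1=x_1+x_2-x_3$. By Proposition \ref{linear}, the search with target $s_1$ adds all three variables and deletes none. Both algorithms therefore join $x_1$ to $x_2$ and return a wrong skeleton.
\end{example}

\begin{example}[(A2) must hold for the vector that is generated]\label{ex:xor}
Let $x_1=e_1$ be a fair bit, let $e_2$ be an independent uniform variable on $(0,1)$, and put $x_2=\mathbf 1\{e_2<1/4+x_1/2\}$. Assumptions (A1) and (A2) hold for $x_1\to x_2$. For instance, given $x_2=1$, the variable $e_2$ is uniform on $(0,1/4)$ or on $(0,3/4)$ according to the value of $x_1$.

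Put $e_2'=e_2$ if $x_1=0$ and $e_2'=1-e_2$ if $x_1=1$. Then $e_2'$ is independent of $e_1$, and
\[
x_2=x_1+\mathbf 1\{e_2'<1/4\}\pmod 2.
\]
So $(e_1,e_2')$ is another exogenous vector, and it is an invertible function of $(e_1,e_2)$. But $e_2'$ is independent of $x_1$ and also of $x_2$. If this vector is generated, then \eqref{assign} has no feasible permutation. The example also shows that the transfer of information values in Theorem 16 of \citet{dg} fails as stated. Our proof does not use it.
\end{example}

\section{Conclusion}

The correctness of EEMBI and EEMBI-PC follows from two consequences of the structural equations, together with faithfulness along trails of at most two edges. A noise is independent of the earlier variables, which fixes the matching. It is independent of all observed variables given its family, which fixes the parents. The objective in \eqref{assign} and the exactness of the endogenous blankets play no role. Like the original result, ours concerns exact information values and gives no finite-sample guarantee. For nonlinear models it also requires a generating step that really produces exogenous variables, which linear ICA need not do.

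\appendix
\section{Proof}

\begin{proof}[Proof of Theorem \ref{neighbours}]
By (A1), adjacent variables are dependent given any set of other variables. So the forward phase for $x_i$ cannot stop while a neighbour is missing, and the backward phase cannot delete one. Adjacency is symmetric, so the final check deletes no neighbour either.
\end{proof}

\begin{proof}[Proof of Theorem \ref{core}]
Let $\mathbf r=(e_k)_{k\ne i}$, so that $e_i\ind\mathbf r$. Evaluate the equations \eqref{scm} in order, skipping the $i$th. This shows that $x_1,\dots,x_{i-1}$ are functions of $\mathbf r$, which gives (a), and that all of $\X$ is a function of $(\mathbf r,x_i)$. For $Z\supseteq Fa_i$ we obtain (b) from
\[
e_i\ind\mathbf r
\ \Longrightarrow\ e_i\ind\mathbf r\mid Pa_i
\ \Longrightarrow\ e_i\ind\mathbf r\mid Fa_i
\ \Longrightarrow\ e_i\ind\mathbf r\mid Z
\ \Longrightarrow\ e_i\ind\X\mid Z.
\]
The first three steps are (R1): $Pa_i$ is a function of $\mathbf r$, $x_i$ is a function of $(e_i,Pa_i)$, and $Z$ is a function of $(\mathbf r,Fa_i)$. The last step is (R2).

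For (c), apply (A2) to $x_i$ if $x_i\notin Z$, and to a parent outside $Z$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{matching}]
If $\pi$ satisfies the constraints, then $\pi(m)\le m$ for all $m$ by Theorem \ref{core}(a). Since $\sum_m\pi(m)=\sum_m m$, it is the identity. Conversely, by part (c) with $Z=\emptyset$, some member of $Fa_m$ is dependent on $e_m$. By part (a) that member is $x_m$, so the identity satisfies the constraints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{blanket}]
By Theorem \ref{core}(b) and (c), $e_i\ind\X\mid Z$ holds exactly when $Z\supseteq Fa_i$. Hence $MB_i^e=Fa_i$. The same two statements with $Z=\X\setminus\{x_j\}$ give the last equivalence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{intersection}]
Every member of $Fa_i$ is a candidate. By Theorem \ref{core}(c), the forward phase cannot stop before $B\supseteq Fa_i$. Suppose that this inclusion holds when the backward phase visits $x_j$. If $x_j\notin Fa_i$, it is deleted by (b). If $x_j\in Fa_i$, it is the only member of $Fa_i$ outside $B\setminus\{x_j\}$, so it is kept by (c). The inclusion persists, and the search ends with $B=Fa_i$.
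\end{proof}

\begin{proof}[Proof of Corollary \ref{main}]
Theorem \ref{neighbours} gives $Pa_i\subseteq C_i$. By (A3) and Theorem \ref{matching}, $e_i$ is assigned to $x_i$. By Theorem \ref{intersection}, the intersection phase draws exactly the edges of $\G$. Theorem \ref{meek} completes the proof for EEMBI.

For EEMBI-PC, take a trail $x_i-x_j-x_k$ with nonadjacent ends and $i<k$. Theorem \ref{core}(a) gives $e_k\ind(x_i,Pa_k)$. By (R1), (R2) and \eqref{scm}, $x_k\ind x_i\mid Pa_k$, so a separating set is found. By (A1), the trail is inactive given any separating set $Z$. This means that $x_j\notin Z$ exactly when $x_j$ is a collider. The declared V-structures are thus those of $\G$, and Theorem \ref{meek} applies again.
\end{proof}

This completes the proof of the main result. The last two proofs belong to Section 5.

\begin{proof}[Proof of Proposition \ref{positive}]
Let $x_j\in Fa_i$ and $Y=\X\setminus\{x_j\}$, and suppose that $e_i\ind x_j\mid Y$. Then the law of $x_j$ given $(Y,e_i)$ is its law given $Y$. By positivity, this law almost surely has the same null sets as $\mu_j$. So the law of $(x_j,Y,e_i)$ has the same null sets as the product of $\mu_j$ and the law of $(Y,e_i)$. By Fubini's theorem, there is a constant $c$ such that the equation $x_i=f_i(Pa_i,e_i)$ still holds almost surely with $c$ in place of $x_j$. If $j\neq i$, this makes $x_i$ a function of $e_i$ and $Pa_i\setminus\{x_j\}$. If $j=i$, it gives $c=f_i(Pa_i,e_i)=x_i$. Both are excluded.

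Thus $e_i\dep x_j\mid\X\setminus\{x_j\}$ for every $x_j\in Fa_i$. By (R1) and (R2), no set $Z$ with $e_i\ind\X\mid Z$ can omit such an $x_j$. The remaining claims follow from Theorem \ref{core}(b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{linear}]
Suppose that $t\ind x_j\mid Z$ for every $x_j\in F\setminus Z$. Then $\Cov(t,x_j\mid Z)=0$ for these $x_j$, and trivially for $x_j\in Z$. Hence
\[
\Var(t\mid Z)=\sum_{x_j\in F}w_j\Cov(t,x_j\mid Z)=0,
\]
and $t$ is a function of $Z$. Solving for one $x_j\in F\setminus Z$ expresses it as a function of the other coordinates. The graph of such a function has Lebesgue measure zero, whereas $\mathbf x$ has a density.
\end{proof}

\end{document}
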